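# THE SIZE OF THE MULTIPLIER SET IN VECTOR NONCONVEX PERTURBATION DUALITY

Claude

*Autonomous unpublished manuscript*

For problems with $m\ge 2$ objectives and $n$ perturbation parameters, ordered by a closed pointed solid cone, we consider the basic functions $(\langle p,u\rangle+r|u|^s)e$, where $s>1$ and $e$ is interior to the cone. At almost every perturbation the optimal multipliers $p$ form a set of Hausdorff dimension at most $\min\{n,\,(m-1)\max\{2,s/(s-1)\}\}$, and this bound is attained. For convex problems the exact bound is $\min\{n,m-1\}$.

## 1. INTRODUCTION

Tran Quoc Chien [13] carried Lindberg's nonconvex duality (see [8], §8) over to vector optimization. He showed that a sharp basic function closes the duality gap under semicontinuity and boundedness conditions, but did not examine the dual solutions. We ask how many of them a typical perturbed problem can have.

With one objective the answer is classical. By Rademacher's theorem there is at most one multiplier at almost every perturbation, and the linear multipliers of different perturbed problems are tied together by cyclic monotonicity [9]. With $m$ objectives the optimal value is a hypersurface, each point of which may bring its own multiplier, so one expects a set of dimension $m-1$. This is correct for convex problems, the subject of [12] (Proposition 4.4). In general it is false.

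We use the sharp basic functions $\psi_s(u,(p,r))=(\langle p,u\rangle+r|u|^s)e$, $s>1$. For $s=2$ they are the vector form of the augmented Lagrangian of [10]. Let $\Lambda_s(q)\subset\mathbb R^n$ be the set of vectors $p$ which, with some $r\ge0$, solve the dual of the problem perturbed by $q$ without a gap at some optimal value. Put
$$d=(m-1)\max\Big\{2,\frac{s}{s-1}\Big\}.$$
We prove the following.

(a) For every problem, with no convexity or continuity assumption, $\Lambda_s(q)$ has $d$-dimensional Hausdorff measure zero for almost every $q$ (Theorem 3.4).

(b) Some problem with a compact convex decision set and a locally Lipschitz objective has $\dim\Lambda_s(q)=\min\{n,d\}$ for almost every $q$ in the unit cube (Theorem 4.2).

(c) If $n<d$, a single problem has $\Lambda_s(q)=\mathbb R^n$ for all $q$, so no analogue of cyclic monotonicity restricts the multipliers. If $n\ge d$, a generic continuous map on the unit cube is a selection of $\Lambda_s$ for no problem at all (Theorem 4.3).

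For $s\ge2$ all three statements also hold for linear multipliers ($r=0$), and the threshold in (c) reads $n\le 2m-3$.

Linear multipliers acting along a fixed direction $e$ are, up to sign conventions, the subgradients of Hernández, Löhne, Rodríguez-Marín and Tammer [5], who prove their existence for convex problems. Operator multipliers, as in [11], are not considered here. The closest results on size that we know concern one scalar function: its subdifferential graph is $n$-dimensional if it is convex [7] or semialgebraic [4], while Clarke subdifferentials can be very large [3]. A smooth relative of (c) is studied in the theory of collective demand [2]. We know of no earlier bound for nonconvex vector problems.

The upper bound uses Minty's change of variables [7]. The factor 2 reflects the square-root stability of well-conditioned minimizers (cf. [1]), and a further argument is needed to obtain measure zero at the critical dimension. The examples use digit expansions in the tradition of Peano's curve and Whitney's example [14].

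Throughout, $V$ is a real space of dimension $m\ge2$ and $V_+$ is a closed convex pointed cone with a fixed $e\in\operatorname{cor}V_+$. We write $v\leqq v'$ if $v'-v\in V_+$, and $v<v'$ if $v'-v\in\operatorname{cor}V_+$. The set $\operatorname{Sup}A$ consists of those $v\in V$ such that $v\not<a$ for all $a\in A$, while each $v'<v$ satisfies $v'<a$ for some $a\in A$. Hausdorff measure and dimension are denoted by $\mathcal H^t$ and $\dim$, and the Lebesgue measure of a set $U$ by $|U|$.

## 2. MULTIPLIERS AND ADMISSIBLE SETS

Let $Q=\mathbb R^n$, $n\ge1$. By a *problem* we mean a set $X$ together with a perturbed objective $\phi\colon X\times Q\to V\cup\{-\infty\}$. It defines the family
$$(\mathrm P_q)\qquad \text{Max-Sup}\ \phi(X,q),$$
with optimal values $h(q)=\operatorname{Sup}\phi(X,q)$.

Fix $s>1$ and let $Y=\mathbb R^n\times[0,\infty)$. For $y=(p,r)\in Y$ put
$$\psi_s(u,y)=(\langle p,u\rangle+r|u|^s)\,e .$$
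This function is sharp at $0$ in the sense of [13], as one sees by keeping $p$ fixed and increasing $r$. The $(\phi,\psi_s)$-dual of $(\mathrm P_q)$, with perturbations measured from $q$, has the objective
$$\nu_q(y)=\{v\in V\mid v+\psi_s(u,y)\not<\phi(x,q+u)\quad\forall (x,u)\in X\times Q\}.$$
Thus $y$ solves the dual without a gap at $v$ exactly when $v\in h(q)\cap\nu_q(y)$.

**2.1. Definition.** The sets of *multipliers* and of *linear multipliers* of $(\mathrm P_q)$ are
$$\Lambda_s(q)=\{p\mid \exists r\ge0\colon h(q)\cap\nu_q(p,r)\ne\emptyset\},\qquad \Lambda_{\rm lin}(q)=\{p\mid h(q)\cap\nu_q(p,0)\neq\emptyset\}.$$
Clearly $\Lambda_{\rm lin}(q)\subset\Lambda_s(q)$.

We put
$$k=m-1,\qquad \sigma=\min\{s,2\},\qquad\text{so that}\quad d=\frac{k\sigma}{\sigma-1}.$$
Let $W$ be the kernel of a linear functional positive on $V_+\setminus\{0\}$. Then $V=W\oplus\mathbb Re$, and $\{b\in W\mid b+e\in V_+\}$ is a compact convex neighbourhood of $0$ in $W$. Identify $W$ with $\mathbb R^k$ so that this neighbourhood lies in the open unit ball. For some $\kappa\ge1$ we then have
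$$t>\kappa|b|\ \Rightarrow\ b+te\in\operatorname{cor}V_+,\qquad\quad b+te\in V_+\setminus\{0\}\ \Rightarrow\ t>|b|. \tag{2.1.1}$$

We shall work with sets $\Gamma$ of points $(q,p,a,b)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R^k$. The set of pairs $(q,p)$ occurring in $\Gamma$ is denoted by $\operatorname{pr}\Gamma$. For two points we write $\Delta q=q'-q$, and similarly for the other components.

**2.2. Definition.** A set $\Gamma$ is *$(r,c)$-admissible* if every ordered pair of its points satisfies
$$\Delta a-\langle p,\Delta q\rangle\le r|\Delta q|^\sigma+c|\Delta b|. \tag{2.2.1}$$
It is *admissible* if this holds for some $r,c\ge0$.

**2.3. Lemma.** For every problem there are compact admissible sets $\Gamma_1,\Gamma_2,\dots$ such that the graph of $\Lambda_s$ lies in $\bigcup_j\operatorname{pr}\Gamma_j$.

Proof. Let $v=b+ae\in h(q)\cap\nu_q(p,r)$ and $v'=b'+a'e\in h(q')$. If $v+\psi_s(\Delta q,(p,r))<v'$, the definition of Sup gives an $x$ with $v+\psi_s(\Delta q,(p,r))<\phi(x,q')$, which is impossible. Hence, by (2.1.1),
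$$\Delta a-\langle p,\Delta q\rangle\le r|\Delta q|^s+\kappa|\Delta b| .$$
Let $\Gamma_j$ be the closure of the set of points $(q,p,a,b)$ of norm at most $j$ such that $b+ae\in h(q)\cap\nu_q(p,r)$ for some $r\le j$. On this set $|\Delta q|^s\le(2j)^{s-\sigma}|\Delta q|^\sigma$, and (2.2.1) is preserved by closure. □

**2.4. Lemma.** Let $\Gamma\neq\emptyset$ be $(r,1)$-admissible, where $r=0$ if $s>2$. Suppose that $\Gamma$ is bounded, or that every $q\in Q$ occurs in $\Gamma$. Then there is a problem such that $p\in\Lambda_s(q)$ for all $(q,p)\in\operatorname{pr}\Gamma$, and $p\in\Lambda_{\rm lin}(q)$ if $r=0$. For bounded $\Gamma$ one can take $X$ to be a closed ball in $\mathbb R^k$ and $\phi$ locally Lipschitz.

Proof. Let $X\subset W$ contain all $b$-components of $\Gamma$, and set
$$F(q,x)=\inf_{(q_0,p_0,a_0,b_0)\in\Gamma}\big\{a_0+\langle p_0,q-q_0\rangle+r|q-q_0|^\sigma+|x-b_0|\big\},$$
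$$\phi(x,q)=x+F(q,x)e .$$
By admissibility $F(q,b)=a$ for $(q,p,a,b)\in\Gamma$. If $\Gamma$ is bounded, $F$ is finite and locally Lipschitz. If every $q$ occurs in $\Gamma$, then $F(q,\cdot)$ is an infimum of 1-Lipschitz functions which is finite at one point, so it is finite everywhere.

Let $(q,p,a,b)\in\Gamma$ and $v=b+ae=\phi(b,q)$. For all $(x,u)$,
$$\phi(x,q+u)-v-\psi_s(u,(p,r))=(x-b)+te\quad\text{with}\quad t\le|x-b| .$$
By (2.1.1) this vector is not in $V_+\setminus\{0\}$, so $v\in\nu_q(p,r)$. The case $u=0$ shows that $v$ is an efficient point of $\phi(X,q)$, so $v\in h(q)$. □

## 3. THE UPPER BOUND

For $0<\delta\le1$, a *$\delta$-box* is the product of a ball of radius $\delta$ in the $q$-space and a ball of radius $\delta^{\sigma-1}$ in the $p$-space. For $S\subset\mathbb R^{2n}$ let
$$\mu(S)=\inf\sum_i\delta_i^{\,n+\sigma k},$$
the infimum being taken over all countable covers of $S$ by $\delta_i$-boxes. The set function $\mu$ is monotone and countably subadditive.

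In Lemmas 3.1–3.3, $\Gamma$ is a nonempty compact $(R,R)$-admissible set with $R\ge1$. The letter $C$ denotes positive constants depending only on $n,k,\sigma,R$ and $\Gamma$. To each point of $\Gamma$ we attach
$$(w,A)=(q,a)\quad\text{if }\sigma<2,\qquad\quad (w,A)=\Big(q-\frac p{8R},\ a-\frac{|p|^2}{16R}\Big)\quad\text{if }\sigma=2 .$$

**3.1. Lemma.** Let $U\subset\mathbb R^n\times\mathbb R^k$ be compact, and let $\Gamma_U$ be the set of points of $\Gamma$ with $(w,b)\in U$. Then $\mu(\operatorname{pr}\Gamma_U)\le C|U|$.

Proof. For $0<\delta\le1$ put $K=8R\delta^{\sigma-2}$ and $z=q-p/K$. Consider two points of $\Gamma$ with $|\Delta z|\le\sqrt n\,\delta$ and $|\Delta b|\le\sqrt k\,\delta^\sigma$. Add the inequalities (2.2.1) for the two orders of the pair, and use $t^\sigma\le\delta^{\sigma-2}t^2+\delta^\sigma$ for $t\ge0$. This gives
$$\langle\Delta p,\Delta q\rangle\le2R|\Delta q|^\sigma+2R|\Delta b|\le\tfrac14K|\Delta q|^2+C\delta^\sigma .$$
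Since $\Delta p=K(\Delta q-\Delta z)$, it follows that $\frac34|\Delta q|^2\le C\delta|\Delta q|+C\delta^2$. Hence
$$|\Delta q|\le C\delta,\qquad|\Delta p|\le C\delta^{\sigma-1}. \tag{3.1.1}$$

Tile the $(z,b)$-space by products of a cube of side $\delta$ and a cube of side $\delta^\sigma$. By (3.1.1), the points of $\Gamma$ belonging to one tile project into at most $C$ $\delta$-boxes.

As $\delta\to0$ we have $z-w\to0$ uniformly on $\Gamma$, because $K\to\infty$ if $\sigma<2$, and $z=w$ if $\sigma=2$. The tiles needed for $\Gamma_U$ therefore lie in neighbourhoods shrinking to $U$. Their number is at most $(|U|+o(1))\delta^{-n-\sigma k}$, and the assertion follows. □

**3.2. Lemma.** There are a locally Lipschitz function $G(\xi,\beta)$ on $\mathbb R^n\times\mathbb R^k$, which is $R$-Lipschitz in $\beta$, and a constant $C_0$ depending only on $\sigma$ and $R$, with the following property. For each $(\xi,\beta)$ there is a vector $P=P(\xi,\beta)$ such that
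$$G(\xi+u,\beta)\le G(\xi,\beta)+\langle P,u\rangle+C_0|u|^\sigma\qquad\forall u\in\mathbb R^n. \tag{3.2.1}$$
For every point of $\Gamma$, this inequality holds at $(\xi,\beta)=(w,b)$ with $p$ in place of $P$.

Proof. Any two points of $\Gamma$ satisfy
$$\Delta A-\langle p,\Delta w\rangle\le2R|\Delta w|^\sigma+R|\Delta b|. \tag{3.2.2}$$
For $\sigma<2$ this is immediate. For $\sigma=2$ it follows from (2.2.1) and the relations
$$\Delta A-\langle p,\Delta w\rangle=\Delta a-\langle p,\Delta q\rangle-\frac{|\Delta p|^2}{16R},\qquad R|\Delta q|^2\le2R|\Delta w|^2+\frac{|\Delta p|^2}{32R}.$$
Now put
$$G(\xi,\beta)=\min_\Gamma\big\{A+\langle p,\xi-w\rangle+2R|\xi-w|^\sigma+R|\beta-b|\big\}.$$
The Lipschitz properties are clear. The functions under the minimum have $\xi$-gradients which are Hölder continuous of order $\sigma-1$, with a common constant. So (3.2.1) holds when $P$ is the $\xi$-gradient of any function attaining the minimum.

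By (3.2.2), a point of $\Gamma$ attains the minimum at its own $(w,b)$, and the gradient there is $p$. □

Adding (3.2.1) for $u$ and $-u$, we obtain
$$G(\xi+u,\beta)+G(\xi-u,\beta)-2G(\xi,\beta)\le2C_0|u|^\sigma. \tag{3.2.3}$$

Lemma 3.1 by itself gives only $\mu(\operatorname{pr}\Gamma)<\infty$. To obtain zero, we show that most tiles can be made much longer in the $b$-directions.

Let $T\ge1$ be an integer. Tile the $(w,b)$-space by closed *cells* $Z$, each the product of a cube of side $\delta$ and a cube of side $T\delta^\sigma$. Let $p(Z)$ be the set of $p$-components of the points of $\Gamma_Z$. Fix a product of cubes $\Omega=\Omega_1\times\Omega_2$ containing the 1-neighbourhood of the set of all pairs $(w,b)$ arising from $\Gamma$. For small $\delta$, every cell with $p(Z)\ne\emptyset$ lies in $\Omega$.

**3.3. Lemma.** Let $L\ge1$, and let $U$ be the union of the cells with $\operatorname{diam}p(Z)>L\delta^{\sigma-1}$. If $\delta$ is sufficiently small, depending on $T$, then $|U|\le C/L$, where $C$ does not depend on $T$ or $L$.

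Proof. Put $\rho=(\sqrt n+2)\delta$, and let $\operatorname{av}$ denote the mean over the ball $|u|\le\rho$. For $t\in\mathbb Z^k$ with $|t|_\infty\le T$ define
$$E_t(\xi,\beta)=\operatorname{av}\big|G(\xi+u,\beta+\delta^\sigma t)-G(\xi+u,\beta)-G(\xi,\beta+\delta^\sigma t)+G(\xi,\beta)\big| .$$
Define also
$$D(\xi,\beta)=G(\xi,\beta)-\operatorname{av}G(\xi+u,\beta)+C_0\rho^\sigma,\qquad H=\delta^\sigma+D+\sum_tE_t .$$
Averaging (3.2.1) shows that $D\ge0$.

*Step 1.* We show that, for sufficiently small $\delta$,
$$\int_\Omega H\le C\delta^\sigma. \tag{3.3.1}$$
Choose a smooth compactly supported $\chi\ge0$ on $\mathbb R^n$ which equals 1 on $\Omega_1$. For $\beta\in\Omega_2$,
$$\int_{\Omega_1}D\,d\xi\le\int\chi D\,d\xi\le\int G(\xi,\beta)\big(\chi(\xi)-\operatorname{av}\chi(\xi-u)\big)\,d\xi+C\rho^\sigma\le C\rho^2+C\rho^\sigma\le C\delta^\sigma .$$

The gradient $g=\nabla_\beta G$ exists almost everywhere and is bounded. Let $\Omega'$ be the 1-neighbourhood of $\Omega$. Writing the increments of $G$ in $\beta$ as integrals of $g$ and using Fubini's theorem, we get for small $\delta$
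$$\int_\Omega E_t\le\delta^\sigma|t|\,\sup_{|u|\le\rho}\int_{\Omega'}|g(\xi+u,\beta)-g(\xi,\beta)|\,d\xi\,d\beta .$$
The right side is $o(\delta^\sigma)$, since translation is continuous in $L^1$. For fixed $T$ there are only finitely many $t$, so (3.3.1) follows.

*Step 2.* We show that for every cell $Z$, every point of $\Gamma_Z$ and every $(\xi,\beta)\in Z$,
$$\delta\,|p-P(\xi,\beta)|\le CH(\xi,\beta). \tag{3.3.2}$$
Below, $P$, $D$, $E_t$ and $H$ are evaluated at $(\xi,\beta)$. The function
$$N_0(u)=G(\xi+u,\beta)-G(\xi,\beta)-\langle P,u\rangle$$
is at most $C_0\rho^\sigma$ for $|u|\le\rho$. Therefore
$$\operatorname{av}|N_0|\le\operatorname{av}(C_0\rho^\sigma-N_0)+C_0\rho^\sigma=D+C_0\rho^\sigma .$$
Choose $t$ as above with $|b-\beta-\delta^\sigma t|\le\sqrt k\,\delta^\sigma$, and put
$$N(u)=G(\xi+u,b)-G(\xi,b)-\langle P,u\rangle .$$
Since $G$ is $R$-Lipschitz in its second variable,
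$$\operatorname{av}|N|\le\operatorname{av}|N_0|+E_t+2R\sqrt k\,\delta^\sigma\le CH .$$

Let $u_0=w-\xi$. The ball of radius $2\delta$ about $u_0$ lies in the ball $|u|\le\rho$. So the mean of $|N|$ over any ball of radius at least $\delta$ contained in it is at most $CH$. By (3.2.3),
$$N(u_0)\le2N(u_0+u)-N(u_0+2u)+2C_0|u|^\sigma .$$
Averaging over $|u|\le\delta$ gives $N(u_0)\le CH$.

The last assertion of Lemma 3.2 gives
$$N(u_0+u)\le N(u_0)+\langle p-P,u\rangle+C_0|u|^\sigma .$$
If $p\neq P$, average this inequality over the ball of radius $\delta$ centred at $-\delta(p-P)/|p-P|$. The mean of $\langle p-P,u\rangle$ is $-\delta|p-P|$, and (3.3.2) follows.

*Step 3.* If $\operatorname{diam}p(Z)>L\delta^{\sigma-1}$, then (3.3.2) yields $H\ge L\delta^\sigma/C$ throughout $Z$. By (3.3.1), $|U|\le C/L$. □

**3.4. Theorem (upper bound).** For every problem,
$$\mathcal H^d(\Lambda_s(q))=0\qquad\text{for almost every }q\in Q .$$
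If $n\ge d$, then $\operatorname{pr}\Gamma$ is Lebesgue null in $\mathbb R^{2n}$ for every compact admissible $\Gamma$, and so is the graph of $\Lambda_s$.

Proof. We first prove that $\mu(\operatorname{pr}\Gamma)=0$ for every compact admissible $\Gamma$. Fix $L$ and $T$, and take $\delta$ and $U$ as in Lemma 3.3. By Lemma 3.1, $\mu(\operatorname{pr}\Gamma_U)\le C/L$.

There are at most $|\Omega|\,T^{-k}\delta^{-n-\sigma k}$ other cells with $p(Z)\neq\emptyset$. On each of them $p$ varies by at most $L\delta^{\sigma-1}$, and $q$ varies by at most $CL\delta$ by the definition of $w$. So each contributes at most $CL^{2n}$ $\delta$-boxes. Consequently
$$\mu(\operatorname{pr}\Gamma)\le C/L+CL^{2n}T^{-k}.$$
Since $k\ge1$, letting $T\to\infty$ and then $L\to\infty$ gives $\mu(\operatorname{pr}\Gamma)=0$.

By Lemma 2.3, the graph of $\Lambda_s$ is also $\mu$-null. For each $j$, cover it by $\delta_i$-boxes with $\sum_i\delta_i^{n+\sigma k}<2^{-j}$. Let $g_j(q)$ be the sum of $(\delta_i^{\sigma-1})^d$ over the boxes whose first factor contains $q$. Since $(\sigma-1)d=\sigma k$, the integral of $g_j$ is at most a dimensional constant times $2^{-j}$. Hence $g_j(q)\to0$ for almost every $q$. The second factors of these boxes cover $\Lambda_s(q)$, so $\mathcal H^d(\Lambda_s(q))=0$ for such $q$.

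If $n\ge d$, the volume of a $\delta$-box is a constant times $\delta^{n+(\sigma-1)n}\le\delta^{n+\sigma k}$. Thus $\mu$-null sets are Lebesgue null. □

**3.5. Remark.** Only the behaviour of the basic function near $0$ matters. Let $\psi$ be any basic function with $\psi(0,y)=0$. Collect all $p$ for which some gap-free $\psi$-dual solution $y$ of $(\mathrm P_q)$ satisfies $\psi(u,y)\leqq\psi_s(u,(p,r))$ for some $r$ and all $u$ near $0$. Theorem 3.4 holds for this set as well.

Indeed, in the definition of $\Gamma_j$ in Lemma 2.3 require this inequality for $|u|\le1/j$. Pairs with $|\Delta q|\le1/j$ are treated as before. The remaining pairs satisfy (2.2.1) with a larger constant, because $\Gamma_j$ is bounded.

## 4. EXACTNESS OF THE BOUND

The construction below stores the digits of $p$ in $b$, but only the parities of the digits of $q$. The rest of the information about $q$ is paid for by the term $|\Delta q|^\sigma$.

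**4.1. Lemma.** Let $0<\tau<d$ and $\tau\le n$. There are a compact set $S\subset[0,1]^n$ with $\dim S\ge\tau$ and a compact admissible set $\Gamma$ with
$$\operatorname{pr}\Gamma=[0,1]^n\times S .$$
If $\tau=n$, then $S=[0,1]^n$.

Proof. For an integer $N\ge2$ put $M=\lceil N^{\sigma-1}\rceil$ and $B=MN$, so that $B\ge N^\sigma$. Choose $\Theta\subset\{0,\dots,M-1\}^n$ with $\lceil M^\tau\rceil$ elements.

As $N\to\infty$ we have $\log B/\log M\to\sigma/(\sigma-1)$. Since $\tau<d$, we can fix $N$ with $2^n\lceil M^\tau\rceil\le(B/2)^k$. There is then an injection $\iota$ of $\Theta\times\{0,1\}^n$ into the set of vectors of $\{0,\dots,B-1\}^k$ whose coordinates are all even.

Given sequences $\xi_j\in\{0,\dots,N-1\}^n$ and $\theta_j\in\Theta$, $j\ge1$, put $p_j=\sum_{i\le j}\theta_iM^{-i}$ and
$$q=\sum_j\xi_jN^{-j},\qquad p=\sum_j\theta_jM^{-j},$$
$$a=\sum_j\langle p_j,\xi_j\rangle N^{-j},\qquad b=\sum_j\iota(\theta_j,\ \xi_j\bmod2)\,B^{-j}.$$
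These points form a compact set $\Gamma$ with $\operatorname{pr}\Gamma=[0,1]^n\times S$, where $S$ is the set of possible $p$.

The set $S$ is invariant under $\#\Theta$ similarities of ratio $1/M$, which map the open unit cube onto disjoint subsets of itself. By the dimension formula for self-similar sets with the open set condition ([6], Chapter 4), $\dim S=\log\#\Theta/\log M\ge\tau$. If $\tau=n$, all digits are used and $S=[0,1]^n$.

Take two different pairs of sequences, and let $l$ be the first index with $(\xi_l,\theta_l)\ne(\xi'_l,\theta'_l)$. The terms with $j<l$ cancel, so
$$\Delta a-\langle p,\Delta q\rangle=\sum_{j\ge l}\big(\langle p'_j-p,\xi'_j\rangle-\langle p_j-p,\xi_j\rangle\big)N^{-j}.$$
For $j\ge l$, the vectors $p$, $p_j$ and $p'_j$ share their first $l-1$ digits, so their mutual distances are at most $\sqrt n\,M^{1-l}$. Also $\sum_{j\ge l}|\xi_j|N^{-j}\le\sqrt n\,N^{1-l}$, and likewise for $\xi'_j$. Hence
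$$|\Delta a-\langle p,\Delta q\rangle|\le2nB\cdot B^{-l}. \tag{4.1.1}$$

If the $l$-th digits of $b$ and $b'$ differ, they differ by at least 2 in some coordinate. The later digits change the difference in that coordinate by at most $B^{-l}$, so $|\Delta b|\ge B^{-l}$.

Otherwise $\theta_l=\theta'_l$, and $\xi_l,\xi'_l$ are different but congruent modulo 2. The same reasoning gives $|\Delta q|\ge N^{-l}$, so $|\Delta q|^\sigma\ge B^{-l}$.

In both cases (4.1.1) implies (2.2.1) with $r=c=2nB$. □

We shall use three transformations, each checked by substitution in (2.2.1).

(T1) For $\lambda>0$, the map $(q,p,a,b)\mapsto(q,\lambda p,\lambda a,\lambda cb)$ turns an $(r,c)$-admissible set into a $(\lambda r,1)$-admissible one.

(T2) If $\sigma=2$, the map $(q,p,a,b)\mapsto(q,\,p-2rq,\,a-r|q|^2,\,b)$ turns an $(r,1)$-admissible set into a $(0,1)$-admissible one.

(T3) The map $(q,p,a,b)\mapsto(q+q_0,\,p+p_0,\,a+\langle p_0,q\rangle,\,b+b_0)$ preserves $(r,c)$-admissibility.

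**4.2. Theorem (attainment).** There is a problem with $X$ a closed ball in $\mathbb R^{m-1}$ and $\phi$ locally Lipschitz such that
$$\dim\Lambda_s(q)\ge\min\{n,d\}\qquad\forall q\in[0,1]^n ,$$
with equality for almost every such $q$. If $s\ge2$, the problem can be chosen so that the same holds for $\Lambda_{\rm lin}$.

Proof. Let positive numbers $\tau_i$ increase strictly to $\min\{n,d\}$, and take the corresponding sets from Lemma 4.1. Apply (T1) to the $i$-th set with $\lambda$ so small that it becomes $(1,1)$-admissible and
$$|p|,\ |a|,\ |b|\le\varepsilon_i=\frac{2^{-i}}{10n}.$$
Then add $2^{-i}$ to the first coordinate of $b$.

For points of the $i$-th and $j$-th sets, $i<j$, we have
$$|\Delta b|\ge2^{-i-1}-2\varepsilon_i\ge(2+\sqrt n)\,\varepsilon_i\ge|\Delta a|+\max\{|p|,|p'|\}\,|\Delta q| .$$
So the union of all the sets is bounded and $(1,1)$-admissible. Over each $q\in[0,1]^n$, its $p$-components form a set of dimension at least $\sup_i\tau_i$.

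If $s\ge2$, apply (T2), which only translates each of these fibres. Lemma 2.4 now provides the problem, and Theorem 3.4 gives the equality. □

For example, take two objectives, two perturbation parameters and $s\ge2$. The multiplier set can have dimension 2 at every point of the unit square, but in every problem it has area zero at almost every perturbation.

Call a map $\omega\colon[0,1]^n\to\mathbb R^n$ a *multiplier field* if some problem satisfies $\omega(q)\in\Lambda_s(q)$ for all $q\in[0,1]^n$.

**4.3. Theorem (threshold).** The following statements are equivalent:

(i) $n<d$;

(ii) some problem has $\Lambda_s(q)=\mathbb R^n$ for all $q\in Q$;

(iii) every continuous map $[0,1]^n\to\mathbb R^n$ is a multiplier field.

If $n\ge d$, the continuous multiplier fields form a meagre subset of $C([0,1]^n,\mathbb R^n)$ in the uniform norm. For $s\ge2$, condition (i) reads $n\le2m-3$, and all assertions remain true with $\Lambda_{\rm lin}$ in place of $\Lambda_s$.

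Proof. Suppose that $n<d$. Apply Lemma 4.1 with $\tau=n$, then (T1), and then (T2) if $s\ge2$. We obtain a compact $(r,1)$-admissible set, with $r=0$ if $s\ge2$, whose projection has nonempty interior in $\mathbb R^{2n}$.

By (T3) there are countably many $(r,1)$-admissible copies of it whose projections cover $\mathbb R^{2n}$. Choose their shifts $b_0$ successively, so large that
$$|\Delta b|\ge|\Delta a|+\max\{|p|,|p'|\}\,|\Delta q|$$
whenever one point lies in the new copy and the other in an earlier one. The union is $(r,1)$-admissible, and Lemma 2.4 gives (ii), with linear multipliers if $s\ge2$. Evidently (ii) implies (iii).

It remains to prove meagreness for $n\ge d$. By Baire's theorem this also shows that (iii) implies (i), and it covers $\Lambda_{\rm lin}\subset\Lambda_s$.

Let $\mathcal A_j$ be the family of nonempty compact $(j,j)$-admissible subsets of the closed ball of radius $j$. This family is compact in the Hausdorff metric. For a nondegenerate closed cube $J\subset[0,1]^n$ with rational vertices, let $\mathcal C(j,J)$ be the set of continuous maps whose graph over $J$ lies in $\operatorname{pr}\Gamma$ for some $\Gamma\in\mathcal A_j$.

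Let $\omega$ be a continuous multiplier field. By Lemma 2.3, the closed sets $\{q\mid(q,\omega(q))\in\operatorname{pr}\Gamma_i\}$ cover $[0,1]^n$, so one of them contains a cube $J$. Thus $\omega$ belongs to one of the countably many sets $\mathcal C(j,J)$.

Suppose that some $\mathcal C(j,J)$ is dense in the open ball of radius $\varepsilon$ about a map $\omega_0$. Put
$$O=\{(q,p)\mid q\in J,\ |p-\omega_0(q)|<\varepsilon\}.$$
For each $i$, choose a finite $1/i$-dense subset of $O$ whose points have distinct $q$-components. Adding bump functions with disjoint supports to $\omega_0$, we find a map in the ball whose graph passes through these points. Hence some member of $\mathcal C(j,J)$ has a graph over $J$ which comes within $2/i$ of every point of $O$.

A subsequence of the corresponding members of $\mathcal A_j$ converges to some $\Gamma\in\mathcal A_j$, and $O\subset\operatorname{pr}\Gamma$. Since $|O|>0$, this contradicts Theorem 3.4. So every $\mathcal C(j,J)$ is nowhere dense. □

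For comparison we record the convex case, which follows from standard facts.

**4.4. Proposition.** Suppose that $E=\{(q,v)\mid\exists x\in X\colon v\leqq\phi(x,q)\}$ is convex. Then $\dim\Lambda_s(q)\le\min\{n,m-1\}$ for almost every $q$. For some such problem equality holds for every $q$.

Proof. The function $F(q,b)=\sup\{a\mid(q,b+ae)\in E\}$ is concave. By (2.1.1), each $F(q,\cdot)$ is either finite and $\kappa$-Lipschitz, or identically $+\infty$, or identically $-\infty$.

If $b+ae\in h(q)\cap\nu_q(p,r)$, then $a=F(q,b)$ and
$$F(q+u,b)\le a+\langle p,u\rangle+r|u|^s\qquad\forall u\in Q .$$
So if any multiplier exists, $F$ is proper, with domain $Q_0\times\mathbb R^k$ for some convex $Q_0$. As $s>1$, concavity shows that $p$ is a supergradient of $F(\cdot,b)$ at $q$. For $q\in\operatorname{int}Q_0$, the Hahn–Banach theorem extends $p$ to a supergradient of $F$ at $(q,b)$.

By Minty [7], the graph of the superdifferential of $F$ is a Lipschitz image of a subset of $\mathbb R^{n+k}$. Hence the graph of $\Lambda_s$ over $\operatorname{int}Q_0$ is covered by countably many sets of finite $\mathcal H^{n+k}$ measure. By Eilenberg's inequality ([6], Theorem 7.7), almost all $q$-sections of such a set have finite $\mathcal H^k$ measure. Since the boundary of $Q_0$ is null, the bound follows.

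For the equality, take a linear map $\ell\colon\mathbb R^n\to\mathbb R^k$ of rank $\min\{n,k\}$, and put
$$X=W,\qquad F(q,x)=-\sqrt{1+|\ell q-x|^2},\qquad\phi(x,q)=x+F(q,x)e .$$
The function $F$ is concave and 1-Lipschitz in $x$, and $E$ is convex. The last computation in the proof of Lemma 2.4 shows that $\nabla_qF(q,b)\in\Lambda_{\rm lin}(q)$ for all $b$. Conversely, by the first part of the proof every multiplier has this form. These gradients fill a relatively open subset of the range of $\ell^{\mathsf T}$, which has dimension $\min\{n,k\}$. □
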